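# Limits of Shewhart Tests for Detecting Changes in Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a hidden Markov model whose nominal observations are i.i.d. and independent of the state. Shewhart tests are known to maximize the worst-case probability of immediate detection when the mechanism that imposes the change sees the observations, the state, both, or neither. We show that they lose nothing if the mechanism sees the two through separate channels, but can fail badly if a channel mixes them. For a Gaussian autoregressive state and a linear Gaussian mixing channel, we find the optimum up to a constant factor as the false alarm period $\gamma$ grows. In this model every test with a fixed window loses a power of $\gamma$, and a window of order $\log\log\gamma$, with an explicit constant, is necessary and sufficient for a bounded loss. In finite models that depend on $\gamma$, Shewhart tests can lose a factor of order $\gamma$, the largest possible.

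## I. Introduction

Let $\{\xi_t\}$ be observed sequentially and let $\{z_t\}$ be a hidden stationary Markov process. Under the nominal measure $\mathsf P_\infty$ the observations are i.i.d. with pdf $\mathsf f_\infty$ and independent of $\{z_t\}$. Under $\mathsf P_t$ the nominal regime lasts through time $t$. Afterwards the state has transition pdf $\mathsf g_0$ and drives the observations through $\mathsf f_0(\xi|z)$. Given the past, the first post-change sample therefore has pdf

$$\mathsf q(\xi|z_t)=\int \mathsf f_0(\xi|z)\,\mathsf g_0(z|z_t)\,dz .$$

The time of the change is selected by a mechanism that consults its own data $\{w_t\}$.

Moustakides [1] formulated this problem for general $\{w_t\}$ and solved four cases: $w_t$ is uninformative, or equals $\xi_t$, $z_t$ or $(\xi_t,z_t)$. Each time the probability of immediate detection is maximized by a Shewhart test, which uses only the current sample. One may expect the same for every mechanism, since all earlier samples are noise, independent of the state and of everything observed after the change.

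We show that this is false, already in the Gaussian example of [1] with $w_t=z_t+\xi_t$. By waiting for particular values of $w_t$, the mechanism ties the old noise to the state, and the detector can exploit the tie. For this example we give matching bounds, as false alarms become rare, on what can be gained and on how many old samples are needed. A finite example then shows how large the gain can be in general.

## II. Performance Measure

A randomized stopping time can be written as

$$T=\inf\{t\ge1:\ \omega_t<\varphi_t\},$$

where the $\omega_t$ are private i.i.d. uniform variables and $\varphi_t\in[0,1]$ is a function of $\{\xi_s\}_{s\le t}$. To initialize windows, we let the detector privately draw nominal samples $\xi_s$, $s\le 0$. We say that $T$ has *memory $m$* if each $\varphi_t$ depends only on $\xi_{t-m},\dots,\xi_t$. The functions may vary with $t$, so memory $0$ includes all Shewhart tests, with randomization and time-varying thresholds.

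Let $w_t$ be a function of $(\xi_t,z_t)$ and fresh independent noise, and let $\mathscr F^w_t=\sigma\{w_1,\dots,w_t\}$. The criterion of [1] is

$$\mathcal P_w(T)=\inf_{t\ge0}\operatorname{ess\,inf}\mathsf P_t(T=t+1\mid T>t,\mathscr F_t^w).$$

Equivalently, it is the largest $\beta$ such that, almost surely and for all $t\ge0$,

$$\mathsf P_t(T=t+1\mid\mathscr F_t^w)\ge\beta\,\mathsf P_t(T>t\mid\mathscr F_t^w).\tag{1}$$

An inequality of this form passes from any sigma-algebra to a smaller one. We study

$$\beta_w=\sup\{\mathcal P_w(T):\ \mathsf E_\infty[T]\ge\gamma\}$$

and the same supremum $\beta_w^{(m)}$ over tests with memory $m$.

By [1], when $w_t$ is uninformative or equals $\xi_t$, the optimum is the power $\beta_1$ of the most powerful test of size $1/\gamma$ of $\mathsf f_\infty$ against $\mathsf E_\infty[\mathsf q(\cdot|z_t)]$. The cases $w_t=z_t$ and $w_t=(\xi_t,z_t)$ share an optimum $\beta_2$. Since blind random stopping achieves $1/\gamma$, every mechanism satisfies

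$$1/\gamma\le\beta_2\le\beta_w^{(0)}\le\beta_w\le\beta_1.\tag{2}$$

The following lemma isolates the property that the four cases share.

**Lemma 1.** *Suppose $w_t=(w_t',w_t'')$, where $\{(z_t,w_t')\}$ and $\{(\xi_t,w_t'')\}$ are independent under $\mathsf P_\infty$. Then $\beta_w^{(0)}=\beta_w$ for every $\gamma>1$.*

*Proof.* See the Appendix. ∎

Maximizing the detection probability goes back to Bojdecki [2], and modeling the changetime by a mechanism to [3]. Optimum Shewhart tests were obtained in [4], [5] for independent data and in [6] for Markov data. Tests with memory appear in the recent work of Tajer and Heydari [7], where success is allowed over several post-change samples. Their test reduces to Shewhart's when, as here, only the first sample counts. For hidden Markov models, [8]–[10] treat average delay. The closest work is [1], and we know of no bounds sharper than (2) for mechanisms that mix the observations with the state.

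## III. Candidate Tests

In this section and the next we use the Gaussian model of [1]. Thus $\mathsf f_\infty=\mathcal N(0,1)$, $\mathsf f_0(\cdot|z)=\mathcal N(z,1)$ and $z_t=\mu+v_t$. The process $\{v_t\}$ is stationary, is unaffected by the change, and has $v_t\sim\mathcal N(\alpha v_{t-1},\sigma^2)$ given its past. We assume $0<|\alpha|<1$ and $\sigma>0$, and put $V=\sigma^2/(1-\alpha^2)$.

The mechanism sees $w_t=(w_t',w_t'')$, where

$$w_t'=z_t+\kappa\xi_t+\sqrt r\,\eta_t',\qquad w_t''=\sqrt{1-\theta}\,\xi_t+\sqrt\theta\,\eta_t''.\tag{3}$$

Here $\eta_t',\eta_t''$ are independent standard Gaussian noises, $r\ge0$ and $0\le\theta\le1$. For $\theta=1$ the second channel is useless. If $\kappa=0$, Lemma 1 applies. It also applies if $\theta=0$, after subtracting $\kappa w_t''$ from $w_t'$. We therefore assume

$$\kappa\ne0,\qquad 0<\theta\le1.\tag{4}$$

The letters $c,C,K$ denote positive constants that depend only on $\alpha,\sigma,\mu,\kappa,r,\theta$.

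For measurement noise of variance $R>0$, the Riccati map of the Kalman predictor of $v_t$ is

$$\Psi_R(p)=\sigma^2+\frac{\alpha^2pR}{p+R}.$$

Let $\Pi(R)$ be its fixed point in $[\sigma^2,V]$ and $\Psi_R^m$ its $m$-th iterate. Define

$$\bar R=r+\kappa^2\theta,\qquad R(\ell)=r+\kappa^2\theta\,\frac{\ell}{\ell-\theta}\quad(\ell>1).$$

The mechanism sees the state in noise of variance $\bar R$. As we shall prove, a detector that remembers $\xi_t$ in effect raises this variance to $R(\ell)$, for a self-consistent value of $\ell$. Accordingly, define $\lambda$ and $\lambda_m$ by

$$\lambda=1+\Pi\big(R(\lambda)\big),\qquad \lambda_m=1+\Psi^m_{R(\lambda_m)}\big(\Pi(\bar R)\big),\tag{5}$$

and set

$$\rho=\frac{\alpha R(\lambda)}{\lambda-1+R(\lambda)},\qquad\text{so that}\quad 0<|\rho|<|\alpha|.$$

**Lemma 2.** *Under (4), each equation in (5) has a unique root in $[1+\sigma^2,1+V]$. Moreover $\lambda_0<\lambda_1<\dots<\lambda$ and*

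$$c\rho^{2m}\le\lambda-\lambda_m\le C\rho^{2m}.$$

*Proof.* See the Appendix. ∎

For large $\gamma$, choose $\nu$, $n$ and $\delta$ by

$$2\Phi(-\nu)=\frac1\gamma,\qquad n=\Big\lceil\frac{3\log\nu}{\log(1/|\alpha|)}\Big\rceil,\qquad\delta=\nu^{-1/2}.$$

Then $\nu^2\sim2\log\gamma$, $n=O(\log\log\gamma)$ and $|\alpha|^n\le\nu^{-3}$. For a unit vector $u=(u_0,\dots,u_m)$, let $\mathcal S(u)$ be the test with $\varphi_t=\psi(U_t)$, where

$$U_t=\sum_{k=0}^m u_k\xi_{t-k},\qquad
\psi(x)=\begin{cases}0,&|x|<\nu,\\ 1,&\nu\le|x|\le\nu+\delta,\\ \delta,&|x|>\nu+\delta.\end{cases}$$

Our candidate is $\mathcal S=\mathcal S(u^*)$, where $u^*$ is the unit vector with $u_0^*>0$ for which

$$U_t=u_0^*\Big(\xi_t-\frac{\kappa\theta(\alpha-\rho)}{\lambda-\theta}\sum_{k=1}^n\rho^{k-1}\xi_{t-k}\Big).\tag{6}$$

The shape of $\psi$ deals with the conditioning on $\{T>t\}$. With a plain threshold, the mechanism could wait for data under which the absence of an alarm is very unlikely, and the conditioning would then distort the law of the state. With $\psi$, an alarm at any given time is unlikely whatever the mechanism has seen.

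## IV. Max-Min Optimality

Performance will be expressed through $B(\ell)=2\Phi(-\nu/\sqrt\ell)$. Uniformly on compact subsets of $(0,\infty)$,

$$B(\ell)\sim\sqrt{\frac{2\ell}{\pi}}\,\frac{e^{-\nu^2/(2\ell)}}{\nu}\sim\sqrt\ell\,(\pi\log\gamma)^{-\frac{\ell-1}{2\ell}}\,\gamma^{-1/\ell}.\tag{7}$$

In particular, changing $\ell$ by $O(\nu^{-3})$ changes $B(\ell)$ by a factor $1+o(1)$. In this notation the formulas of [1] give $\beta_2=B(1+\sigma^2)$ and $\beta_1=\gamma^{-1/(1+V)+o(1)}$.

We first bound what any test can do. All asymptotic terms refer to $\gamma\to\infty$ and are uniform in $m$.

**Theorem 1.** *In the Gaussian model with mechanism (3)–(4),*

$$\beta_w\le\big(K+o(1)\big)B(\lambda),$$

*and one can take $K=1$ if $\theta<1$. Furthermore, for all large $\gamma$ and all $m\ge0$,*

$$\beta_w^{(m)}\le C(\log\log\gamma)\,B(\lambda_m).$$

*Proof.* See the Appendix. ∎

The tests of Section III provide the opposite inequalities.

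**Theorem 2.** *Under the same assumptions, $\mathsf E_\infty[\mathcal S]\ge\gamma$ and*

$$\mathcal P_w(\mathcal S)\ge\big(1-o(1)\big)B(\lambda).$$

*Also, $\beta_w^{(m)}\ge(1-o(1))B(\lambda_m)$ for all $m\ge0$.*

*Proof.* See the Appendix. ∎

Together the two theorems give

$$\beta_w\asymp\gamma^{-1/\lambda}(\log\gamma)^{-\frac{\lambda-1}{2\lambda}}.$$

For $\theta<1$ they give the exact asymptotics $\beta_w\sim\mathcal P_w(\mathcal S)\sim2\Phi(-\nu/\sqrt\lambda)$. They also determine the memory that is required.

**Corollary 1.** *Under the same assumptions, let $m_\gamma=\log\log\gamma/\log(1/\rho^2)$.*

i) *For fixed $m$, $\beta_w^{(m)}/\beta_w=\gamma^{-(1/\lambda_m-1/\lambda)+o(1)}$, where $1/\lambda_m-1/\lambda>0$.*

ii) *For fixed $0<\epsilon<1$ and large $\gamma$, $m\le(1-\epsilon)m_\gamma$ implies $\beta_w^{(m)}/\beta_w\le e^{-c(\log\gamma)^\epsilon}$.*

iii) *For large $\gamma$, $m\ge m_\gamma$ implies $\beta_w^{(m)}/\beta_w\ge c$.*

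*Proof.* By (7),

$$\frac{B(\lambda_m)}{B(\lambda)}\asymp\exp\Big(-\frac{\nu^2(\lambda-\lambda_m)}{2\lambda\lambda_m}\Big).$$

By Lemma 2, $\nu^2(\lambda-\lambda_m)\asymp\rho^{2m}\log\gamma$. Since $\rho^{2m_\gamma}\log\gamma=1$, all three claims follow from Theorems 1 and 2. ∎

Within the family (3) we thus have a dichotomy. Shewhart tests lose nothing if $\kappa\theta=0$, and they lose a power of $\gamma$ otherwise.

## V. Examples

Take $w_t=z_t+\xi_t$, that is, $\kappa=\theta=1$ and $r=0$. Let $\alpha^2=49/50$ and $\sigma^2=1/60$. Then $V=5/6$, $\lambda=5/4$, $R(\lambda)=5$ and $\rho^2=8/9$. The best detection probability is $\gamma^{-a+o(1)}$, with $a$ as follows.

| Mechanism sees | Tests allowed | $a$ |
|---|---|---|
| nothing, or $\xi_t$ [1] | all | 0.545 |
| $z_t+\xi_t$ | all | 0.800 |
| $z_t+\xi_t$ | memory 5 | 0.848 |
| $z_t+\xi_t$ | memory 1 | 0.877 |
| $z_t+\xi_t$ | Shewhart | 0.887 |
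| $z_t$, or $(\xi_t,z_t)$ [1] | all | 0.984 |

For weak signals, memory can account for nearly the whole gap between the two exponents of [1]. Fix $\alpha$, take $\theta=1$, $r=0$, $\kappa^2=\sigma^3$, and let $\sigma\to0$. Since $\sigma^2\le\Pi(\bar R)\le\sigma^2+\sigma^3$, we have $\lambda_0-1\sim\sigma^2$. On the other hand $R(\lambda)\ge\sigma^3/V\gg V$, so (5) gives $\lambda-1\sim V$. To first order in $\sigma^2$, Shewhart tests have the exponent of a mechanism that knows the state, while $\mathcal S$ has the exponent of one that knows nothing.

Outside the Gaussian model, (2) limits the ratio $\beta_w/\beta_w^{(0)}$ to $\gamma$. Our second example attains this order.

**Theorem 3.** *For every integer $\gamma\ge5$ and every $0<\epsilon<1$, there is a model as in Section I, with finite state and observation alphabets, and a mechanism for which $w_t$ is a deterministic function of $(\xi_t,z_t)$, such that*

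$$\beta_w=\beta_w^{(1)}=\beta_1=1-\epsilon+\frac\epsilon\gamma,\qquad\beta_w^{(0)}\le\frac3\gamma.$$

*Proof.* See the Appendix. ∎

Here no Shewhart test is more than three times better than blind stopping, while one stored noise sample makes detection almost certain.

## VI. Conclusion

The optimality of Shewhart tests in [1] does not follow from the nominal data being i.i.d. alone. It survives when the mechanism sees the state and the observations separately, and it can fail by the largest possible order when it does not. For the Gaussian model with mechanism (3)–(4), we found the optimum exponent and the window length that a test needs to come within a constant of the optimum. We have not determined the leading constant of $\beta_w$ when $\theta=1$, nor whether the factor $\log\log\gamma$ in Theorem 1 can be removed.

## Appendix

### Proof of Lemma 1

Given $T$, define

$$\bar\varphi_{t+1}(x)=\mathsf E_\infty[\varphi_{t+1}(\dots,\xi_t,x)\mid T>t],$$

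with $\bar\varphi_{t+1}=1$ if $\mathsf P_\infty(T>t)=0$. The resulting test $\bar T$ has memory $0$ and the same law as $T$ under $\mathsf P_\infty$. Put

$$H_t=\mathsf E_\infty\Big[\int\bar\varphi_{t+1}(x)\,\mathsf q(x|z_t)\,dx\ \Big|\ w_1',\dots,w_t'\Big].$$

By the assumed independence, (1) conditioned on $w_1',\dots,w_t'$ alone gives $H_t\ge\mathcal P_w(T)$. The same independence gives

$$\mathsf P_t(\bar T=t+1\mid\mathscr F_t^w)=H_t\,\mathsf P_t(\bar T>t\mid\mathscr F_t^w).$$

Hence $\mathcal P_w(\bar T)\ge\mathcal P_w(T)$. ∎

### Proof of Lemma 2

The map $\Psi_R$ sends $[\sigma^2,V]$ into itself, and its derivatives in $p$ and in $R$ lie in $(0,\alpha^2]$. On $J=[1+\sigma^2,1+V]$, the function $R(\ell)$ is decreasing, Lipschitz and larger than $\bar R$. Therefore

$$G_m(\ell)=1+\Psi^m_{R(\ell)}\big(\Pi(\bar R)\big)$$

and its limit $G_\infty(\ell)=1+\Pi(R(\ell))$ map $J$ into $J$. The slopes of $\ell-G_m(\ell)$ lie in $[1,C]$, uniformly in $m\le\infty$. This gives existence and uniqueness of the roots. Because $\Pi(\bar R)<\Pi(R(\ell))$, the value $G_m(\ell)$ increases strictly with $m$, and so does $\lambda_m$.

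The slope bounds also give $\lambda-\lambda_m\asymp\Delta_m$, where $\Delta_m=\lambda-G_m(\lambda)>0$. Direct substitution yields

$$\Delta_{m+1}=\rho^2\Delta_m\Big(1-\frac{\Delta_m}{\lambda-1+R(\lambda)}\Big)^{-1}.$$

Since $\Delta_m\le\alpha^{2m}\Delta_0$ and $\Delta_0<\lambda-1$, the product of the last factors converges. Thus $\Delta_m\asymp\rho^{2m}$. ∎

### An eigenvalue computation

Both theorems rest on the covariance of one block of data under $\mathsf P_t$. For $0\le m\le n$, write

$$W=(w_t,\dots,w_{t+1-n}),\qquad X=(\xi_{t+1},\dots,\xi_{t+1-n}),\qquad\bar X=(\xi_{t+1},\dots,\xi_{t+1-m}).$$

Let $e_0=(1,0,\dots,0)^\top$ and $D=I+Ve_0e_0^\top$.

**Lemma 3.** *Start the block from a Gaussian $v_{t+1-n}$ of variance $p\in[\sigma^2,V]$, independent of the noises in the block. The following hold uniformly in $m,n,p$.*

a) *$cI\preceq\operatorname{Cov}(X|W)\preceq(1+V)I$.*

b) *$\Sigma=\operatorname{Cov}(\bar X|W)$ has exactly one eigenvalue $\ell>1$. It lies in $[1+\sigma^2,1+V]$, and $|\ell-\lambda_m|\le V\alpha^{2n}$.*

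c) *The corresponding unit eigenvector $u$ can be chosen with $u_0\ge c$. If $m\ge1$, then $|u_1|\ge c$. The coefficient of $w_t'$ in $\mathsf E_t[u^\top\bar X|W]$ has modulus at least $c$.*

d) *If $m=n$, then $|\ell-\lambda|\le C\alpha^{2n}$ and $|u-u^*|\le C|\alpha|^n$.*

*Proof.* Put

$$\tilde\xi_s=\xi_s-\sqrt{1-\theta}\,w_s'',\qquad\tilde w_s=v_s+\kappa\tilde\xi_s+\sqrt r\,\eta_s'.$$

Knowing $W$ is the same as knowing $(\tilde w,w'')$ on the block. The $\tilde\xi_s$ have variance $\theta$, and $(\xi_{t+1},\tilde\xi,\tilde w)$ is independent of $w''$.

a) Let $\Sigma_v$ be the covariance of $(v_{t+1-n},\dots,v_t)$. Then

$$x^\top\Sigma_v^{-1}x=\frac{x_1^2}{p}+\sum_j\frac{(x_{j+1}-\alpha x_j)^2}{\sigma^2}\le\frac{4|x|^2}{\sigma^2}.$$

Given $W$, the $n$ nominal samples thus have precision matrix $\theta^{-1}I+\kappa^2(\Sigma_v+rI)^{-1}\preceq CI$. In addition, $\xi_{t+1}$ contains independent noise of unit variance. So a linear form in $X$ with coefficients $(x_0,x')$ has conditional standard deviation at least

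$$\max\{|x_0|,\ c|x'|-\sqrt{1+V}\,|x_0|\}.$$

This proves the lower bound. The upper bound holds even without conditioning.

b) Let $\ell$ be the root in $J$ of

$$\ell=1+\Psi^m_{R(\ell)}\big(\Psi_{\bar R}^{n-m}(p)\big).$$

It exists as in Lemma 2. The right side is within $V\alpha^{2n}$ of $G_m(\ell)$, so $|\ell-\lambda_m|\le V\alpha^{2n}$.

For $h\in\mathbb R^n$ and $a\in\mathbb R^m$, padded with zeros, define

$$Q(h)=1+\operatorname{Var}\Big(v_{t+1}-\sum_{k=1}^nh_kv_{t+1-k}\Big),$$

$$F(a,h)=Q(h)+r|h|^2+\theta|a-\kappa h|^2-\ell|a|^2 .$$

Regression on $\tilde w$ with coefficients $h$ gives

$$\operatorname{Var}\Big(\xi_{t+1}+\sum_{k=1}^ma_k\xi_{t+1-k}\ \Big|\ W\Big)-\ell|a|^2=\min_hF(a,h).\tag{8}$$

The function $F$ is strictly convex in $h$. It is strictly concave in $a$, because $\ell>\theta$. Its maximum over $a$ is attained at $a_k=-\chi h_k$, $k\le m$, where $\chi=\kappa\theta/(\ell-\theta)$. The maximum equals

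$$Q(h)+\sum_{k=1}^nR_kh_k^2,\qquad R_k=\begin{cases}R(\ell),&k\le m,\\ \bar R,&k>m.\end{cases}$$

Minimizing this over $h$ is the Kalman prediction problem with noise variance $R_k$ at lag $k$. Put $p_n=p$, $p_{k-1}=\Psi_{R_k}(p_k)$ and $\rho_k=\alpha R_k/(p_k+R_k)$. The minimum is $1+p_0=\ell$, and it is attained at

$$\hat h_k=\rho_1\cdots\rho_{k-1}(\alpha-\rho_k).\tag{9}$$

Let $\hat a_k=-\chi\hat h_k$ for $k\le m$. The pair $(\hat a,\hat h)$ is a stationary point of $F$, hence a saddle point, with value $\ell$. Thus the variance in (8) is at most $\ell(1+|a|^2)$. Equality holds at $\hat a$, where the regression vector is $\hat h$. It follows that $\ell$ is the largest eigenvalue of $\Sigma$, with unit eigenvector $u=u_0(1,\hat a)$. Since $\Sigma\preceq D$, the other eigenvalues are at most $1$.

c) We have $c\le|\chi|\le C$, $|\hat h_k|\le|\alpha|^k$ and $|\hat h_1|=|\alpha|p_1/(p_1+R_1)\ge c$. The coefficient of $w_t'$ is $u_0\hat h_1$. The three claims follow.

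d) Part b) and Lemma 2 give $|\ell-\lambda|\le C\alpha^{2n}$. By contraction, $|p_k-(\lambda-1)|$ and $|\rho_k-\rho|$ are at most $C\alpha^{2(n-k)}$. Each of the $k$ factors in (9) has modulus at most $|\alpha|$, so

$$|\hat h_k-(\alpha-\rho)\rho^{k-1}|\le C|\alpha|^{2n-k}.$$

Summing over $k\le n$ and comparing with (6) completes the proof. ∎

### Proof of Theorem 1

As in [1], we average (1) against a prior and sum over time. Here the prior is on a block of the mechanism's data. It therefore also changes the law of the nominal samples, and this effect must be controlled.

Let $T$ satisfy the false alarm constraint and put $\beta=\mathcal P_w(T)$. Truncating $T$ at a large time preserves (1) and the memory of $T$. We may therefore assume $\gamma\le\mathsf E_\infty[T]<\infty$.

We use Lemma 3 with $p=V$. Let

$$\Lambda(x)=\ell^{-1/2}e^{x^2(1-1/\ell)/2}$$

be the likelihood ratio of $\mathcal N(0,\ell)$ to $\mathcal N(0,1)$.

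*Step 1: averaging.* For $t\ge n$, (1) gives

$$\beta\,\mathsf P_t(T>t\mid W)\le\mathsf P_t(T=t+1\mid W)\quad\text{a.s.}$$

Under $\mathsf P_t$, the pair $(X,W)$ is independent of $\{\xi_s\}_{s\le t-n}$ and of the $\omega_s$. Given $W$, the vector $X$ is a nondegenerate Gaussian whose mean is affine in $W$. Both sides are therefore continuous in $W$. Since $W$ has full support, the inequality holds for every value of $W$, and we may integrate it against any prior $\pi$.

Let $L$ be the density of $\int\mathsf P_t(X\in\cdot\mid W)\,\pi(dW)$ with respect to $\mathcal N(0,I)$. Let $\bar L$ and $M$ be the corresponding marginal densities of $\bar X$ and of $(\xi_t,\dots,\xi_{t+1-n})$. By stationarity these functions do not depend on $t$. A subscript will indicate the newest sample in their argument. We obtain

$$\beta\,\mathsf E_\infty[M_t\mathbb 1_{\{T>t\}}]\le\mathsf E_\infty[L_{t+1}\mathbb 1_{\{T=t+1\}}].\tag{10}$$

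We will choose $\pi$ so that

$$\bar L\le K\Lambda(u^\top\bar X),\qquad\mathsf E_\infty[\min\{M,\sqrt\gamma\}]=1-o(1).\tag{11}$$

*Step 2: a prior for any $0<\theta\le1$ and $m\le n$.* Let $Y=\mathsf E_t[u^\top\bar X|W]$, and let $\pi$ be the law of $W$ given $Y=0$. Before conditioning, $\bar X\sim\mathcal N(\mu e_0,D)$ and

$$y:=\operatorname{Cov}(\bar X,Y)=(D-\Sigma)u=(1-\ell)u+Vu_0e_0,\qquad d^2:=\operatorname{Var}(Y)=u^\top y .$$

The state innovation $v_t-\alpha v_{t-1}$ enters $Y$ only through $w_t'$, and it is independent of the nominal samples. Lemma 3c therefore gives

$$c\le\operatorname{Var}(Y\mid\xi_t,\dots,\xi_{t+1-n})\le d^2\le1+V .$$

By Bayes' formula, $M$ is the conditional density of $Y$ at $0$ given these samples, divided by the density of $\mathcal N(\mu u_0,d^2)$ at $0$. Hence $M\le C$, which gives the second part of (11).

Given $Y=0$, the vector $\bar X$ has mean and covariance

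$$b=\mu e_0-\frac{\mu u_0}{d^2}\,y,\qquad\Sigma'=D-\frac{yy^\top}{d^2}.$$

They satisfy $u^\top b=0$, $|b|\le C$, $\Sigma'u=\ell u$ and $\Sigma'\succeq\Sigma\succeq cI$. Both $b$ and the range of $\Sigma'-I$ lie in $E=\operatorname{span}\{u,e_0\}$.

If $m=0$, this shows that $\bar L=\Lambda(u^\top\bar X)$. If $m\ge1$, then $E$ is a plane. Let $\ell'$ be the other eigenvalue of $\Sigma'$ on $E$, and let $e\in E$ be a unit vector orthogonal to $e_0$. Since $1-u_0^2\ge u_1^2\ge c$,

$$e^\top\Sigma'e=1-\frac{(\ell-1)^2(1-u_0^2)}{d^2}\le1-c .$$

Thus $c\le\ell'\le1-c$. Now $\bar L$ is the product of $\Lambda(u^\top\bar X)$ and a likelihood ratio of $\mathcal N(|b|,\ell')$ to $\mathcal N(0,1)$. The latter is at most

$$(\ell')^{-1/2}\exp\Big(\frac{|b|^2}{2(1-\ell')}\Big)\le K .$$

This proves (11).

*Step 3: a prior with $K=1$, for $\theta<1$ and $m=n$.* No nonzero form $x^\top X$ is uncorrelated with $W$. Indeed, zero correlation with the $w_s''$ forces $x_1=\dots=x_n=0$, and the covariance with $w_t'$ is then $x_0\alpha V$. So the affine map $W\mapsto\mathsf E_t[X|W]$ is onto $\mathbb R^{n+1}$.

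By Lemma 3b, $\Gamma=I+(\ell-1)uu^\top$ satisfies $\Gamma\succeq\Sigma$. Choose $\pi$ so that $\mathsf E_t[X|W]\sim\mathcal N(0,\Gamma-\Sigma)$. The mixture law of $X$ is then $\mathcal N(0,\Gamma)$, so $L=\Lambda(u^\top X)$. Since $M$ is a conditional expectation of $L$, Jensen's inequality gives

$$\mathsf E_\infty[\min\{M,\sqrt\gamma\}]\ge\mathsf E_\infty[\min\{L,\sqrt\gamma\}]\to1,$$

uniformly for $\ell\in J$. Hence (11) holds with $K=1$.

*Step 4: summation.* The variable $M_t$ is independent of $\{T>t-n\}$. Therefore

$$\mathsf E_\infty[M_t\mathbb 1_{\{T>t\}}]\ge\mathsf E_\infty[\min\{M,\sqrt\gamma\}]\,\mathsf P_\infty(T>t-n)-\sqrt\gamma\,\mathsf P_\infty(t-n<T\le t).$$

Summing over $t\ge n$ and using $n\sqrt\gamma=o(\gamma)$, we get

$$\sum_{t\ge n}\mathsf E_\infty[M_t\mathbb 1_{\{T>t\}}]\ge\big(1-o(1)\big)\mathsf E_\infty[T].\tag{12}$$

For the right side of (10), put $A=\Lambda(\nu)$. Then $\Lambda\le A+(\Lambda-A)^+$ and

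$$\mathsf E_\infty\big[(\Lambda(u^\top\bar X)-A)^+\big]=B(\ell)-A/\gamma\ge0 .$$

For an arbitrary test take $m=n$, so that $L=\bar L$. In the term containing $(\Lambda-A)^+$, replace $\{T=t+1\}$ by the larger event $\{T>t-n\}$, which is independent of $X$. This gives

$$\sum_{t\ge n}\mathsf E_\infty[L_{t+1}\mathbb 1_{\{T=t+1\}}]\le K\Big(A+\mathsf E_\infty[T]\big(B(\ell)-A/\gamma\big)\Big)\le K\,\mathsf E_\infty[T]\,B(\ell).$$

With (10), (12), Lemma 3d and (7), this proves the first claim.

Now let $T$ have memory $m\le n$. The event $\{T=t+1\}$ is contained in $\mathcal A_t=\{T>t-n,\ \omega_{t+1}<\varphi_{t+1}\}$, and $\varphi_{t+1}$ is a function of $\bar X$. Hence

$$\begin{aligned}\mathsf E_\infty[L_{t+1}\mathbb 1_{\{T=t+1\}}]&\le\mathsf P_\infty(T>t-n)\,\mathsf E_\infty[\bar L_{t+1}\varphi_{t+1}]\\&\le K\Big(A\,\mathsf P_\infty(\mathcal A_t)+\mathsf P_\infty(T>t-n)\big(B(\ell)-A/\gamma\big)\Big).\end{aligned}$$

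The event $\mathcal A_t$ forces $T\le t+1\le T+n$, so at most $n+1$ of these events occur. The sum over $t\ge n$ is thus at most $K(n+1)\mathsf E_\infty[T]B(\ell)$. With (10), (12) and Lemma 3b, this proves the second claim for $m\le n$.

For $m>n$ it follows from the first claim, because $\lambda-\lambda_m=O(\nu^{-6})$. ∎

### Proof of Theorem 2

We use Šidák's inequality [11]: centered jointly Gaussian variables satisfy

$$\mathsf P(|U_s|<\nu,\ 1\le s\le t)\ge\prod_{s=1}^t\mathsf P(|U_s|<\nu).$$

For every unit vector $u$, it gives $\mathsf P_\infty(\mathcal S(u)>t)\ge(1-1/\gamma)^t$. Hence $\mathsf E_\infty[\mathcal S(u)]\ge\gamma$.

Now apply Lemma 3 with $p=\sigma^2$. Let $u$ be either the eigenvector for some $m\le n$, or the vector $u^*$ with $m=n$. Put $T=\mathcal S(u)$ and $\tilde\ell=u^\top\Sigma u$. In the first case $\tilde\ell=\lambda_m+O(\nu^{-3})$, and in the second $\tilde\ell=\lambda+O(\nu^{-3})$. In both cases $u_0\ge c$.

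Extend the nominal model to nonpositive times, using the detector's private samples as the $\xi_s$. Fix $t\ge0$. Let $\mathscr H$ be generated by $W$ and by all of $\xi_s,z_s,w_s,\omega_s$ with $s\le t-n$. It contains $\mathscr F_t^w$, so it suffices to prove (1) for $\mathscr H$. Under $\mathsf P_t$ and given $\mathscr H$, the vector $X$ is Gaussian with the covariance of Lemma 3. In particular, $U_{t+1}$ has conditional variance $\tilde\ell$.

*Step 1: recent alarms are unlikely, even given $U_{t+1}$.* Let $t-n<s\le t$ and $x\in\mathbb R$. Up to an $\mathscr H$-measurable term, $U_s-xU_{t+1}$ is a linear form in $X$. Its coefficient on $\xi_{t+1}$ is $-xu_0$, and its coefficient on $\xi_s$ is $u_0-xu_{t+1-s}$, where $u_k=0$ for $k>m$. The squares of these two coefficients sum to at least $u_0^4$ for every $x$. Lemma 3a then gives $\operatorname{Var}(U_s\mid\mathscr H,U_{t+1})\ge c$.

The conditional density of $U_s$ is therefore bounded, whatever its mean. By the definition of $\psi$,

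$$\mathsf E_t[\psi(U_s)\mid\mathscr H,U_{t+1}]\le C\delta .$$

Let $\zeta$ be standard Gaussian. A union bound over the at most $n$ recent times gives

$$\mathsf P_t(T=t+1\mid\mathscr H)\ge\mathbb 1_{\{T>t-n\}}\,(1-Cn\delta)\inf_x\mathsf E\big[\psi(x+\tilde\ell^{1/2}\zeta)\big].\tag{13}$$

Here $n\delta\to0$ and $\mathbb 1_{\{T>t-n\}}\ge\mathsf P_t(T>t\mid\mathscr H)$.

*Step 2: the infimum in (13).* For every $x$ we have $\mathsf P(|x+\tilde\ell^{1/2}\zeta|\ge\nu)\ge B(\tilde\ell)$. If $|x|\le\nu/2$, apply to each tail the inequality $\Phi(-a-b)\le e^{-ab}\Phi(-a)$, valid for $a,b\ge0$. This gives

$$\mathsf E\big[\psi(x+\tilde\ell^{1/2}\zeta)\big]\ge\big(1-e^{-\nu\delta/(2\tilde\ell)}\big)B(\tilde\ell),$$

and $\nu\delta\to\infty$. If $|x|>\nu/2$, the expectation is at least $\delta\,\Phi\big(-\nu/(2\tilde\ell^{1/2})\big)$, which exceeds $B(\tilde\ell)$ for large $\gamma$.

Thus $\mathcal P_w(T)\ge(1-o(1))B(\tilde\ell)$. By (7), this proves the claims for $\mathcal S$ and for $m\le n$. For $m>n$ we use $\mathcal S$, which has memory $n$, together with $B(\lambda)\ge B(\lambda_m)$. ∎

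### Proof of Theorem 3

Let $N=2\gamma$ and let $\mathsf f_\infty$ be uniform on $\{1,\dots,N\}$. Take i.i.d. uniform keys $k_t\in\{0,1\}^N$ and, independently of them, i.i.d. bits $b_t$ with $\mathsf P(b_t=1)=\epsilon$. The state is

$$z_t=(k_{t-1},k_t,b_{t-1},b_t),$$

and its law does not change. After the change, $\xi_t=N$ if $b_{t-1}=0$, and $\xi_t$ is uniform if $b_{t-1}=1$. The average post-change law puts mass $1-\epsilon$ at $N$ and spreads the rest uniformly. Hence $\beta_1=1-\epsilon+\epsilon/\gamma$.

The mechanism sees

$$w_t=\big(\xi_t,\ k_t(\xi_t),\ k_{t-1}(\xi_t)\oplus b_t\big).$$

If $t\ge2$ and $\xi_t=\xi_{t-1}$, it learns $b_t$. Otherwise $b_t$ is masked by a key bit that appears nowhere else, so $b_t$ keeps its prior law given $\mathscr F_t^w$.

*A test with memory 1.* Stop at time $1$ if $\xi_1\in\{1,N\}$, and at time $t\ge2$ if $\xi_t\in\{\xi_{t-1},N\}$. While the test is running, exactly two symbols cause an alarm, so $\mathsf E_\infty[T]=N/2=\gamma$. On $\{T>t\}$ the mechanism has no information about $b_t$. The conditional detection probability is therefore $1-\epsilon+\epsilon/\gamma=\beta_1$, which is optimum by (2).

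*Tests with memory 0.* Let such a test satisfy the false alarm constraint. Put $\beta=\mathcal P_w(T)$, which we may assume positive, and $p_t=\mathsf E_\infty[\varphi_t]$. Take $t\ge2$ with $\mathsf P_\infty(T>t-2)>0$.

Suppose some symbol $x$ has $\varphi_{t-1}(x)<1$ and $\varphi_t(x)<1$. The event $\{\xi_{t-1}=\xi_t=x,\ b_t=1\}$ belongs to $\mathscr F_t^w$ and meets $\{T>t\}$ with positive probability. On this event the first post-change sample is uniform, so $p_{t+1}\ge\beta$.

If there is no such symbol, then $p_{t-1}+p_t\ge1$, so $(1-p_{t-1})(1-p_t)\le1/4$.

In both cases

$$\mathsf P_\infty(T>t+1)\le\big(1-\min\{\beta,3/4\}\big)\,\mathsf P_\infty(T>t-2).$$

Consequently $\gamma\le\mathsf E_\infty[T]\le3/\min\{\beta,3/4\}$. Since $\gamma\ge5$, this forces $\beta\le3/\gamma$. ∎

## References

[1] G. V. Moustakides, "Detecting changes in hidden Markov models," arXiv:1901.08434, 2019.

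[2] T. Bojdecki, "Probability maximizing approach to optimal stopping and its application to a disorder problem," *Stochastics*, vol. 3, pp. 61–71, 1979.

[3] G. V. Moustakides, "Sequential change detection revisited," *Ann. Statist.*, vol. 36, no. 2, pp. 787–807, 2008.

[4] M. Pollak and A. M. Krieger, "Shewhart revisited," *Sequential Anal.*, vol. 32, pp. 230–242, 2013.

[5] G. V. Moustakides, "Multiple optimality properties of the Shewhart test," *Sequential Anal.*, vol. 33, pp. 318–344, 2014.

[6] G. V. Moustakides, "Optimum Shewhart tests for Markovian data," in *Proc. 53rd Allerton Conf. on Communication, Control, and Computing*, 2015.

[7] A. Tajer and J. Heydari, "Probability-maximizing change detection: Finite-window optimality," arXiv:2609.02570, 2026.

[8] C.-D. Fuh, "SPRT and CUSUM in hidden Markov models," *Ann. Statist.*, vol. 31, no. 3, pp. 942–977, 2003.

[9] C.-D. Fuh and A. G. Tartakovsky, "Asymptotic Bayesian theory of quickest change detection for hidden Markov models," arXiv:1607.00624, 2016.

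[10] J. J. Ford, J. James, and T. L. Molloy, "Exactly optimal Bayesian quickest change detection for hidden Markov models," arXiv:2009.00150, 2020.

[11] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, vol. 62, pp. 626–633, 1967.
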